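# Two Short Reductions for Segmentation with Rearrangements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segmentation with rearrangements asks for the best piecewise-constant representation of a sequence after a limited number of adjacent swaps, or of single-point moves. Gionis and Terzi showed that the problem is NP-hard, and inapproximable in the case of swaps. Their argument relies on the hardness of two geometric clustering problems and on an unpublished theorem of Howell. We give a short proof that uses only the NP-hardness of FEEDBACK ARC SET and VERTEX COVER. For swaps, the whole construction is to list the arcs of a graph and then list them again in the opposite order. For moves, it is to write down the incidence lists of a graph between delimiters. It follows that, when the number of segments and the budget are part of the input, neither version can be approximated within any factor in polynomial time unless P = NP, even in one dimension.

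## 1 Introduction

A long time series is often summarized by cutting it into $k$ pieces and replacing each piece by a constant. If some observations arrive out of order, a few corrections to the order may give a much better summary. For example, the sequence $1,1,9,1,9,9$ has no exact representation with two pieces, but it has one after a single swap. Gionis and Terzi [5] formalized this as the SEGMENTATION WITH REARRANGEMENTS problem, in which at most $C$ *swaps*, or at most $C$ *moves*, may be made before segmenting.

The main theoretical result of [5], announced in its abstract, is that this problem is hard to solve and to approximate. For $d$-dimensional data and the two usual error functions, the result has three parts.

- Both versions are NP-hard for $d\ge2$ [5, Lemma 4.1].
- The version with swaps is NP-hard for $d=1$ [5, Lemma 4.2].
- The version with swaps has no polynomial-time approximation within any factor, unless P = NP [5, Corollary 4.1].

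The proofs there are brief because they recognize three known hard problems as special cases: Euclidean $k$-median, $k$-means, and GROUPING BY SWAPPING. The difficulty lies in the hardness proofs for those problems.

In this paper we prove all three parts without using those results. Two identities do the work. The first expresses the minimum size of a feedback arc set in terms of a number of swaps, and follows from the symmetry of a palindrome. The second expresses the minimum size of a vertex cover in terms of a number of moves. Together they give hardness and inapproximability for both operations and every $d\ge1$, which for moves is more than [5] proves. As in [5], both $k$ and $C$ are part of the input.

Section 2 compares our argument with earlier ones, and Section 3 fixes notation. The proof is in Section 4. For completeness, Section 5 also derives the algorithmic theorem of [5]. We conclude in Section 6.

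## 2 Related work

GROUPING BY SWAPPING asks whether a given number of adjacent swaps can make the equal symbols of a string contiguous. Garey and Johnson [4] attribute its hardness to a reduction from feedback arc set in an unpublished manuscript of Howell [6]. We start from the same problem. We have not seen the manuscript, so we cannot compare the constructions.

Published proofs can be extracted from work on graph drawing and voting. The problem is equivalent to one-sided crossing minimization for forests of stars with fixed leaves, which Muñoz, Unger and Vrťo [15] proved NP-hard. Also, Kemeny rank aggregation reduces to it by concatenating the rankings. Kemeny aggregation is NP-hard [1], even for four rankings [2, 3], and recent preprints show this for three [10, 16]. The results for small stars and for few rankings give something that we neither need nor prove, namely a constant bound on the occurrences of each symbol.

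The shortest of these routes that we know uses the construction of McGarvey [12], which is also the closest precedent for our idea. Each arc is padded out to two rankings of all the vertices, which cancel on every pair except that arc. One then concatenates the rankings, and counts inversions within rankings and between rankings separately. We apply the cancellation once, to the whole sequence, using the folklore fact that a palindrome favors no symbol over another. This removes the intermediate voting problem, the padding and the two separate counts. Each arc contributes just four points.

For moves, the argument of [5] needs the hardness of $k$-median and $k$-means in the plane. These are separate theorems, each proved by a geometric layout of a satisfiability instance [11, 13]. We instead look for a longest subsequence in which equal symbols are contiguous. This is the convex recoloring problem on paths, which Moran and Snir [14] proved NP-hard. Kanj and Kratsch [7] simplified the proof through a connection with independent sets, and showed that two occurrences of each symbol suffice. Our Lemma 4.2 is a version of their result, proved here in full, and the use of separators between blocks goes back at least to [14]. We claim no priority for that lemma. Its role is to replace both geometric theorems by one short count.

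## 3 Problem formulation

Let $T=(t_1,\dots,t_n)$ be a sequence of points in $\mathbb R^d$. A *$k$-segmentation* $S$ cuts $T$ into $k$ nonempty contiguous segments. For $p\in\{1,2\}$ its error is

$$E_p(T,S)=\Big(\sum_{s\in S}\ \min_{\mu\in\mathbb R^d}\sum_{t\in s}|t-\mu|^p\Big)^{1/p}.$$

We use only one property of $E_p$: it is zero exactly when every segment is constant.

A *swap* exchanges two adjacent points. A *move* removes one point and reinserts it anywhere. As in the algorithms and examples of [5], a point may move in either direction.

PROBLEM 1. (SEGMENTATION WITH REARRANGEMENTS) *Given $T$ and integers $k$ and $C$, find a sequence $T'$ obtained from $T$ by at most $C$ operations, and a $k$-segmentation $S$ of $T'$, that minimize $E_p(T',S)$.*

The operations are all swaps in SEGMENTATION WITH SWAPS, and all moves in SEGMENTATION WITH MOVES.

We call the values in a sequence its *symbols*. A sequence is *grouped* if the copies of each symbol are contiguous. Every subsequence of a grouped sequence is grouped. We write $\mathrm{swaps}(T)$ and $\mathrm{moves}(T)$ for the least number of operations of each type that make $T$ grouped.

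## 4 Problem complexity

We use the NP-hardness of two problems from Karp's list [8].

FEEDBACK ARC SET
INSTANCE: A directed graph $D$ without loops, and an integer $K\ge0$.
QUESTION: Is $\mathrm{fas}(D)\le K$, where $\mathrm{fas}(D)$ is the least number of arcs whose deletion makes $D$ acyclic?

VERTEX COVER
INSTANCE: A simple graph $G$, and an integer $K\ge0$.
QUESTION: Is $\mathrm{vc}(G)\le K$, where $\mathrm{vc}(G)$ is the least size of a set of vertices that meets every edge?

We may assume that $D$ has an arc and $G$ has an edge. Given a linear order $\prec$ of the vertices of $D$, call an arc $(u,v)$ *backward* if $v\prec u$. Then $\mathrm{fas}(D)$ is the least number of backward arcs over all orders. Indeed, deleting the backward arcs leaves an acyclic graph, and an acyclic graph has an order with no backward arc.

We begin with swaps.

LEMMA 4.1. *Let $(u_1,v_1),\dots,(u_m,v_m)$ be the arcs of $D$, and let*

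$$T_D=u_1v_1\ \ u_2v_2\ \cdots\ u_mv_m\ \ \ u_mv_m\ \cdots\ u_2v_2\ \ u_1v_1 .$$

*Let $N$ be the number of pairs of positions $i<j$ that hold different symbols in $T_D$. Then*

$$\mathrm{swaps}(T_D)=N/2-m+2\,\mathrm{fas}(D).$$

*Proof.* A sequence is grouped exactly when it is sorted under some linear order $\prec$ of its symbols. For a fixed order, the number of swaps needed to sort is the number of *inversions*, that is, of pairs $i<j$ with $t_j\prec t_i$. This is because a swap removes at most one inversion, and an unsorted sequence always has an adjacent inversion to remove.

Fix an order with $b$ backward arcs, and consider the palindrome

$$P=u_1v_1\ \ u_2v_2\ \cdots\ u_mv_m\ \ \ v_mu_m\ \cdots\ v_2u_2\ \ v_1u_1 .$$

It is a rearrangement of $T_D$, so it also has $N$ pairs of positions with different symbols. Among these pairs, reflection about the center exchanges inversions with non-inversions. Hence $P$ has exactly $N/2$ inversions.

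We obtain $T_D$ from $P$ by swapping each pair $v_iu_i$ in the second half. This swap adds one inversion if $(u_i,v_i)$ is backward, and removes one otherwise. So $T_D$ has $N/2+b-(m-b)$ inversions. Minimizing over all orders proves the lemma. □

*Example.* The directed triangle with arcs $(1,2),(2,3),(3,1)$ gives $T_D=1\,2\ \ 2\,3\ \ 3\,1\ \ 3\,1\ \ 2\,3\ \ 1\,2$. Here $N=48$ and $\mathrm{fas}(D)=1$, so grouping takes $24-3+2=23$ swaps. □

For moves, the symbols are the vertices and edges of $G$, together with a separator $z_v$ for each vertex $v$.

LEMMA 4.2. *Let $G$ have $q$ vertices and $m$ edges. Let $T_G$ be the concatenation, over all vertices $v$, of the blocks*

$$z_v\ \ v\ \ (\text{the edges incident to }v)\ \ v .$$

*Then $\mathrm{moves}(T_G)=m+\mathrm{vc}(G)$.*

*Proof.* Take a minimum vertex cover. For each edge, choose a copy in the block of a cover vertex, and move the other copy next to it. The blocks of vertices outside the cover now read $z_v\,v\,v$. For each cover vertex, move its second copy directly after its first. The result is grouped, so $\mathrm{moves}(T_G)\le m+\mathrm{vc}(G)$.

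Conversely, take any series of moves that groups $T_G$, and call a point *kept* if it is never moved. The kept points retain their relative order, so they form a grouped subsequence of $T_G$. Let $U$ be the set of vertices whose block contains a kept copy of an edge, and let $f$ be the number of edges with no kept copy. The set $U$ covers all the other edges, so

$$\mathrm{vc}(G)\le |U|+f.$$

Mark the first kept copy of each of those other $m-f$ edges. The block of a vertex $v\notin U$ has at most three kept points. The block of a vertex $v\in U$ has at most two unmarked kept points, for the following reasons.

- At most one copy of $v$ is kept, since a kept edge lies between the two copies.
- Any other unmarked kept point must be the first kept point of the block. This is clear for $z_v$. An unmarked kept edge directly follows its marked copy in the kept subsequence, and that copy lies in an earlier block.

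The number of kept points is therefore at most

$$(m-f)+3q-|U|\ \le\ 3q+m-\mathrm{vc}(G).$$

Since $T_G$ has $3q+2m$ points, at least $m+\mathrm{vc}(G)$ of them are moved. □

THEOREM 4.1. *Fix $d\ge1$ and $p\in\{1,2\}$, and let $k$ and $C$ be part of the input. For both* SEGMENTATION WITH SWAPS *and* SEGMENTATION WITH MOVES, *it is NP-hard to decide whether the optimal error $E_p^*$ is zero. Hence both problems are NP-hard. Unless* P = NP, *neither has a polynomial-time algorithm that always returns a solution of error at most $\alpha E_p^*$, for any finite factor $\alpha\ge1$, even one that depends on the input.*

*Proof.* Given $(D,K)$, take $T=T_D$ and $C=N/2-m+2K$ swaps. Given $(G,K)$, take $T=T_G$ and $C=m+K$ moves. By the two lemmas, $T$ can be grouped within the budget exactly when the answer to the graph problem is yes.

Let $k$ be the number of distinct symbols of $T$. Rename them $1,\dots,k$, and append $d-1$ zero coordinates to each point. The instance is built in polynomial time. A sequence with $k$ distinct symbols can be cut into $k$ constant segments exactly when it is grouped. Thus $E_p^*=0$ exactly when the answer is yes.

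Finally, a solution of error at most $\alpha E_p^*$ has all its segments constant exactly when $E_p^*=0$. An approximation algorithm would therefore decide the graph problem. □

Theorem 4.1 contains all three statements listed in Section 1. The clustering argument of [5] also applies to the special case of an unlimited budget when $d\ge2$. That case is ordinary clustering, and we do not reprove its hardness.

## 5 Algorithms

The heuristics of [5] fix a segmentation and then solve the following REARRANGEMENT problem. Sending point $j$ to segment $i$ has a real gain $p_{ij}$ and a nonnegative integer cost $w_{ij}$. Each point is sent to at most one segment, and the total gain is to be maximized at total cost at most $C$. Theorem 5.1 of [5] gives a dynamic program with running time $O(nkC^2)$. The program is the standard one for multiple-choice knapsack [9], and the standard analysis saves a factor of $C$.

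THEOREM 5.1. *For nonnegative integer costs and an integer budget $C\ge1$,* REARRANGEMENT *can be solved with $O(nkC)$ arithmetic operations.*

*Proof.* For $0\le c\le C$, let $A[j,c]$ be the largest gain from the first $j$ points at cost at most $c$. Then $A[0,c]=0$. Point $j$ is either left alone or sent to one segment, so

$$A[j,c]=\max\Big(\{A[j-1,c]\}\cup\{A[j-1,c-w_{ij}]+p_{ij}\ :\ 1\le i\le k,\ w_{ij}\le c\}\Big).$$

There are $n(C+1)$ entries to compute, each a maximum of at most $k+1$ terms. Tracing back from $A[n,C]$ gives an optimal solution. □

## 6 Conclusions

We have derived the hardness of SEGMENTATION WITH REARRANGEMENTS directly from two of Karp's problems, using one-dimensional sequences of length linear in the size of the graph. For swaps the proof compares the sequence with a palindrome, and for moves it counts the points that stay in each block. The same proof applies to any nonnegative error function that vanishes exactly when all segments are constant.
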